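# When Does a Kernel Machine Need the Far-Off Labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zakai and Ritov suggested that kernel machines outperform methods like k-NN partly because the latter are *strictly local*: they ignore all labels outside a shrinking ball. We settle this question for kernel ridge regression in fixed dimension $d$, down to the constant factor. For every radial kernel and every distribution with noisy labels, a method that reads labels only within radius $R$ attains the machine's actual loss up to a factor $1+\eta$ and an additive term of order $(\log n/R)^d/n$, provided the ridge is at least polynomially large. Nothing is assumed about the input distribution or the regression function, and the additive term is optimal. Moreover, a single strictly local method, given $o(n)$ extra observations, competes with an oracle's choice of kernel and ridge. Finally, for a fixed radial kernel and uniform inputs there is a dichotomy. If the spectral density decays more slowly than every exponential, strict locality asymptotically costs nothing. Otherwise, as for the Gaussian kernel, the machine beats every strictly local method by an unbounded factor.

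## 1 Introduction

When k-NN guesses the label of a point, it reads the labels of a few neighbors and no others. A kernel machine lets every label in the training set have some effect on every guess. It is natural to ask whether the machine gains anything by this.

Zakai and Ritov [ZR08] proposed that it does. They called a method *strictly local* if it ignores the labels outside a shrinking ball, and showed, in a one-dimensional Lipschitz model, that any reasonable strictly local method can be improved. They suggested that this helps to explain the success of kernel machines, but left the suggestion unproved. Their improvement takes place on a rare event, its size is not quantified, and the improved method is again strictly local.

Rates of convergence cannot decide the matter. As [ZR08] observe, strictly local methods already attain the usual minimax rates, so any advantage may lie entirely in a constant factor. Matching upper bounds do not decide it either, since on a particular distribution the machine may do much better than its bound. We need to compare actual losses, one distribution at a time, without giving up a constant.

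We carry out this comparison for kernel ridge regression, which is the example of a method that is not strictly local given in [ZR08]. The answer has two parts.

* **At nonparametric rates the far-off labels are not needed.** If the machine's loss on a noisy distribution is of larger order than $(\log n)^d/n$, then a strictly local method has at most $1+o(1)$ times that loss.
* **At faster rates they can be indispensable.** A machine with a fixed Gaussian kernel beats every strictly local method by an unbounded factor. We determine exactly which radial kernels behave in this way.

The main idea is that the local method should not try to reproduce the machine's output. We divide the space into cells and show that the labels outside a cell affect the machine's residuals inside it essentially only through a subspace of small dimension. The local method sets the outside labels to zero and then fits that subspace from the labels it can see. This is an orthogonal projection, so it does not amplify the machine's error, whatever that error may be. Its cost is the variance of the few extra parameters.

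Section 2 gives the setting, and Section 3 the definitions and related work. Section 4 shows how to localize a kernel machine, and Section 5 shows when this is impossible. Section 6 discusses the results. The proofs are in the appendices.

## 2 Formal Setting

We observe an i.i.d. sample $S_n=\{(x_i,y_i)\}_{i=1..n}$ from a distribution $P$ on $[0,1]^d\times[-1,1]$, whose marginal on $x$ is $\mu$. The loss of a learning method $f$ is
$$L_n(f)=E\big(f(S_n,x)-f^*(x)\big)^2,\qquad f^*(x)=E(y|x),$$
where $x\sim\mu$ is independent of $S_n$. We use the squared loss, whereas [ZR08] work mainly with the absolute loss. We call $P$ **$\sigma$-noisy** if $\mathrm{Var}(y|x)\ge\sigma^2$ almost surely, and **noisy** if this holds for some $\sigma>0$.

Let $k$ be a positive semidefinite kernel with $k(x,x)\le1$, and let $\rho>0$. The **kernel machine** $f=f_{k,\rho}$ is
$$f(S_n,x)=\sum_{i}w_iy_i,\qquad w=(K+\rho I)^{-1}\big(k(x_i,x)\big)_{i},$$
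where $K$ is the Gram matrix. Thus $\rho=n\lambda$ in the usual notation. Both $k$ and $\rho$ may depend on $n$. We write
$$v_n(f)=E\sum_i w_i^2 .$$
For an average of $m$ labels this quantity is $1/m$, so $1/v_n(f)$ is the machine's effective number of neighbors. The variance term of the loss shows that, on a $\sigma$-noisy distribution,
$$L_n(f)\ge\sigma^2v_n(f). \tag{1}$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $d$ and on the parameter $\theta$ of Definition 2.

## 3 Definitions and Overview

**Definition 1** *A method $g$ is **$R$-local** at sample size $n$ if, for all positions $x_1,\dots,x_n,x$, its response does not depend on the labels $y_i$ with $\|x_i-x\|>R$. Following [ZR08], $g$ is **strictly local** on $\mu$ if there are radii $R_n\searrow0$ such that the positions for which this holds with $R=R_n$ have probability tending to 1.*

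Our constructions are $R$-local for all positions, while our main lower bound holds for all strictly local methods. As in [ZR08], a local method may use the *positions* of far-off points, and ours do. If $\mu$ is known, this dependence can be removed by taking the conditional expectation given $x$ and the observations in the ball. By Jensen's inequality, this does not increase the loss.

**Definition 2** *A kernel is **$\theta$-regular** if, for all $x\ne x'$ in $[0,1]^d$, the function $k(\cdot,x')$ extends holomorphically, with modulus at most 1, to the complex ball $\{z\in\mathbb C^d:\|z-x\|<\theta\|x-x'\|\}$. A kernel is **radial** if*
$$k(x,x')=\int e^{-t\|x-x'\|^2}d\nu(t)$$
*for a probability measure $\nu$ on $(0,\infty)$.*

By [Sch38], the radial kernels are exactly the normalized continuous functions of distance that vanish at infinity and are positive definite in every dimension. They include the Gaussian, Laplace, Matérn and rational quadratic kernels. All radial kernels are $\frac12$-regular, whatever their bandwidth, because $\mathrm{Re}\sum_j(z_j-x'_j)^2\ge0$ on the ball in question.

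Regular kernels need not be translation invariant. Let $u(x)=(x,1)/\sqrt{1+\|x\|^2}$ and $k(x,x')=\kappa(u(x)\cdot u(x'))$, where the power series $\kappa$ has nonnegative coefficients with sum at most 1. Normalized neural tangent kernels [JGH18] of fully connected ReLU networks with input $u(x)$ have this form. Put $a=1-u(x)\cdot u(x')\in(0,1]$. The map $u$ is bi-Lipschitz on the cube and holomorphic near it. So for small $\theta$,
$$1-u(z)\cdot u(x')=\tfrac12\sum_j\big(u_j(z)-u_j(x')\big)^2=a(1+\zeta)\quad\text{with }|\zeta|<1 .$$
Hence $|u(z)\cdot u(x')|<1$, and $k$ is regular with $\theta$ depending only on $d$.

A radial kernel can be written as $k(x,x')=\int e^{i\omega\cdot(x-x')}\hat k(\|\omega\|)\,d\omega$. Its spectral density
$$\hat k(r)=\int(4\pi t)^{-d/2}e^{-r^2/4t}d\nu(t)$$
is positive, continuous and decreasing for $r>0$, and satisfies $\hat k(1)\le C$.

**Definition 3** *A radial kernel is **subexponential** if $r^{-1}\log\hat k(r)\to0$ as $r\to\infty$.*

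The Laplace and Matérn kernels are subexponential. The Gaussian and rational quadratic kernels are not, and neither is any other real-analytic radial kernel.

We now turn to earlier work. Local versions of global learners go back at least to [BV92], and their consistency was studied in [ZR09, Hab13]. Partitioned kernel machines attain optimal or nearly optimal rates under smoothness or spectral assumptions [MS16, TSRD16, Müc19]. In particular, [TSRD16] assume that the effective dimensions of the cells add up to a constant times the global one. In our argument, inequality (6) plays a related role and is proved for every configuration of points. More recently, optimal rates were obtained for nearest-neighbor Gaussian process regression [AMS26] and for kernels of shrinking support [XDGW26]. These results match rates over classes of distributions. They do not bound a local method's loss by the machine's actual loss.

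Other work describes how the machine's own weights concentrate near the query point. It includes equivalent kernels [Sil84], the analysis in [BDR06], and the screening effect in kriging [Ste11], which concerns prediction under a Gaussian process model. The borderline in Definition 3 appears in Widom's eigenvalue asymptotics for convolution operators on an interval [Wid64], which suggested our dichotomy.

Our proofs borrow three standard devices. The first is the leave-one-out formula for linear smoothers [CW79], combined with exchangeability as in [MR22]. The second is the low rank of interactions between separated regions, which underlies fast multipole and hierarchical matrix methods [GR87, Hac99]. The third is Assouad's method [see Tsy09], which we apply to band-limited functions that oscillate rapidly on a small set, an idea known as superoscillation [Ber94].

Our main results are Theorem 4, which localizes any regular kernel machine, and Theorem 8, the dichotomy. Theorem 6 gives one local method for all radial kernels, and Proposition 7 shows that Theorem 4 is sharp.

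## 4 Localizing a Kernel Machine

**Theorem 4** *Let $f=f_{k,\rho}$, where $k$ is $\theta$-regular and $\rho>0$. Let $n\ge3$ and $R,\eta\in(0,1]$, and put $\Lambda=\log(n+n/\rho)$. There is an $R$-local method $g$, with $|g|\le1$, such that for every distribution $P$,*
$$L_n(g)\le(1+\eta)L_n(f)+\eta\,v_n(f)+\frac{C}{\eta^{C}}\cdot\frac{(\Lambda/R)^d}{n}. \tag{2}$$

The proof is in Appendix A. The method does not depend on $P$. The marginal may be singular or have atoms, $f^*$ need only be measurable, and one constant serves for all radial kernels. Applying the theorem with $\eta\sigma^2/3$ in place of $\eta$, and using (1), gives the following.

**Corollary 5** *Let $P$ be $\sigma$-noisy. There is an $R$-local method with $L_n(g)\le(1+\eta)L_n(f)$ whenever*
$$1\ge R\ge\frac{C}{(\eta\sigma^2)^C}\cdot\frac{\Lambda}{(nL_n(f))^{1/d}} .$$
*In particular, suppose that $\theta$ is fixed, that $\rho\ge n^{-a}$ for a fixed $a$, and that $nL_n(f)/(\log n)^d\to\infty$. Then some strictly local method $g$ satisfies*
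$$\limsup_{n\to\infty}\frac{L_n(g)}{L_n(f)}\le1 .$$

The second statement follows from the first by letting $\eta\to0$ slowly. For uniform inputs, a ball of the required radius contains on average $O((\log n)^d/v_n(f))$ points. So it is enough to read a constant times $(\log n)^d$ times the machine's effective number of neighbors.

So far the local method has been tailored to a given machine. One might suspect that far-off labels are still needed in order to *choose* a good machine. To address this, for $a\ge1$ let $\mathcal K_n(a)$ be the set of machines with a radial kernel that satisfy
$$\rho\ge n^{-a},\qquad 1-k(x,x')\le n^a\|x-x'\|^{1/a}.$$
For the standard kernel families, this asks only that the ridge and the bandwidth be at least polynomially large. Let $n^+=n+\lceil n/\log\log n\rceil$.

**Theorem 6** *Let $1\ge R_n\searrow0$. There is a single strictly local method $g$, which is $R_n$-local at sample size $n^+$, with the following property. For every $a\ge1$, every $n\ge n_0(a,d)$, every $\sigma>0$ and every $\sigma$-noisy $P$,*
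$$L_{n^+}(g)\le\Big(1+\frac{C}{\sigma^2\log\log n}\Big)\inf_{f\in\mathcal K_n(a)}L_n(f)+\frac{(\log n)^{d+3}}{nR_n^d}.$$

The proof is in Appendix B. The infimum allows the shape of the kernel, its bandwidth and the ridge to be chosen with full knowledge of $P$. With $R_n=1/\log n$, the last term is negligible whenever the best machine has loss at least $n^{-\alpha}$ for some $\alpha<1$.

## 5 The Cost of Strict Locality

In this section $\mu$ is uniform on $[0,1]^d$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a radial kernel on $\mathbb R^d$, and let $\mathcal B$ be its closed ball of radius $\frac12$. Every $f^*\in\mathcal B$ satisfies $|f^*|\le\frac12$. We identify $f^*$ with the noisy distribution in which $y\in\{-1,+1\}$ has conditional mean $f^*(x)$.

We first show that the last term of (2) has the right order in both $n$ and $R$, even if the other terms are multiplied by a large constant.

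**Proposition 7** *For every $M>0$ there is $c_M>0$, depending also on $d$, such that the following holds for all large $n$ and all $R\in[n^{-1/(20d)},c_M]$. There is a Gaussian kernel $k$ such that, for $f=f_{k,1}$ and every $R$-local method $g$, some $f^*\in\mathcal B$ has*
$$L_n(g)\ge M\big(L_n(f)+v_n(f)\big)+c_M\frac{(\log n/R)^d}{n}.$$

In this proposition the bandwidth depends on $n$ and $R$. For a fixed kernel there are exactly two possibilities.

**Theorem 8** *Let $k$ be a fixed radial kernel.*

*(a) Suppose that $k$ is subexponential, and let $f=f_{k,\rho_n}$ with $\rho_n\ge n^{-a}$ for some $a$. Then there is a strictly local method $g$ such that*
$$\limsup_{n\to\infty}\frac{L_n(g)}{L_n(f)}\le1$$
*on every noisy distribution with uniform marginal and $Ef^*(x)^2>0$.*

*(b) Suppose that $k$ is not subexponential, and let $f=f_{k,1}$. Then for every strictly local method $g$,*
$$\limsup_{n\to\infty}\frac{L_n(g)}{L_n(f)}=\infty$$
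*for all $f^*$ in a dense $G_\delta$ subset of $\mathcal B$. For the Gaussian and rational quadratic kernels we also have, along the full sequence of sample sizes,*
$$\frac{\sup_{\mathcal B}L_n(g)}{\sup_{\mathcal B}L_n(f)}\to\infty .$$

Both results are proved in Appendix C. Part (b) cannot hold for every $f^*$, since a local method may have one particular $f^*$ built into it. Note that $g$ may be nonlinear, may know $k$ and $\mu$, and may shrink its radius arbitrarily slowly.

The reason for the dichotomy is as follows. A function with frequencies up to order $m$ can imitate a polynomial of degree $\ell\le m$ on a ball of radius $R$, at the price of being about $R^{-C\ell}$ times larger elsewhere. When $m=O(\log n)$, the space $\mathcal H$ can afford this with $\ell$ of order $m/\log(1/R)$. The problem inside one small ball then has almost as many parameters as the whole problem, but only a fraction $R^d$ of the data. For a subexponential kernel the machine resolves frequencies far above $\log n$, and these extra parameters become negligible.

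## 6 Discussion

For kernel ridge regression, the explanation proposed in [ZR08] holds in a precise range. Reading all the labels can be worth an unbounded factor when the machine's loss is $O((\log n)^d/n)$. At slower rates, on noisy distributions and with a ridge that is at least polynomially large, it is not even worth a constant factor. If a kernel machine beats k-NN in that range, the reason lies in how it weights the nearby labels. A radius of order $\log n/(nL_n(f))^{1/d}$ suffices, and in general no smaller order does.

Our results have limits. They concern the squared loss, and we prove nothing about the hinge loss or boosting. The comparison with factor $1+o(1)$ uses a lower bound on the noise. The local method is not claimed to be cheaper to compute than the machine. Finally, the dimension is fixed, and (2) is informative only when $n$ is much larger than $(\log n)^d$. Far-off labels may therefore still be valuable for high-dimensional data.

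## A Proof of Theorem 4

**Leave-one-out form.** Put $N=n+1$, and treat the new pair $(x,y)$ as $(x_N,y_N)$. From now on $K$ is the Gram matrix of all $N$ points, $\mathbf y=(y_i)$ and $\mathbf f=(f^*(x_i))$. Define
$$Q=(I+K/\rho)^{-1},\quad D=\mathrm{diag}(Q),\quad B=D^{-1}Q,\quad A=I-B,\quad V=\|A\|_F^2 .$$
Then $0<D_{ii}\le1$ and $A$ has zero diagonal. By block inversion, row $i$ of $A$ holds the weights that $f$ uses at $x_i$ when trained on the other $n$ points. Exchangeability gives
$$NL_n(f)=E\|A\mathbf y-\mathbf f\|^2,\qquad Nv_n(f)=EV. \tag{3}$$
We will work with $H=B^{-1}=(I+K/\rho)D$, whose off-diagonal entries are $k(x_i,x_j)D_{jj}/\rho$. The positions stay fixed until the last step of the proof.

**Soft rank.** For a matrix $Y$ with singular values $s_j$, let $\tau(Y)=\sum_j\min(1,s_j^2)$. By the Eckart–Young theorem,
$$\tau(Y)=\min\{\mathrm{rank}\,Y_1+\|Y_2\|_F^2:\ Y=Y_1+Y_2\}.$$
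The following facts are immediate from these two expressions.

* (T1) $\tau(Y+Y')\le2\tau(Y)+2\tau(Y')$.
* (T2) Multiplying by a contraction on either side, or passing to a submatrix, does not increase $\tau$.
* (T3) If $Y$ consists of nonoverlapping rectangular blocks $Y_j$ and zeros elsewhere, then $\tau(Y)\le\sum_j\tau(Y_j)$. Equality holds if no two blocks share a row or a column.

Suppose that $B$ has $s$ singular values below $\frac12$. On the span of the corresponding right singular vectors we have $\|Au\|\ge\|u\|/2$, so $s\le4V$. Hence $H=H_1+H_2$ with $\mathrm{rank}\,H_1\le4V$ and $\|H_2\|\le2$. Since $H-I=HA=H_1A+H_2A$,
$$\tau(H-I)\le8V. \tag{4}$$

**Boxes.** Fix $\epsilon\in(0,\frac12]$, and put $J=\lceil\epsilon^{-10}\rceil$ and $\delta=1/\lceil\sqrt dJ/R\rceil$. Partition $[0,1]^d$ into $\delta^{-d}$ cubes of side $\delta$, called *boxes*. We identify a region with the set of indices of the points in it. Write $q\sim q'$ if $q,q'$ are distinct boxes whose closures meet. A point is *far* from $q$ if it lies neither in $q$ nor in any $q'\sim q$. It is then at distance at least $\delta$ from $q$.

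Divide $q$ into at most $C$ subcubes of diameter at most $\theta\delta/4$. Let $x$ lie in a subcube with center $x_0$, and let $x'$ be far from $q$. The function $\zeta\mapsto k(x_0+\zeta(x-x_0),x')$ is holomorphic and bounded by 1 on $|\zeta|\le2$. By Cauchy's estimate, the Taylor polynomial of $k(\cdot,x')$ at $x_0$ of degree less than $p$ has error at most $2^{1-p}$ at $x$. These piecewise polynomials lie in a space of dimension at most $Cp^d$ that does not depend on $x'$.

Take the least $p\ge1$ with $2^{1-p}/\rho\le\epsilon^3/N$, so that $p\le C\Lambda/\epsilon$. For some $r_0$ with $1\le r_0\le C(\Lambda/\epsilon)^d$ we obtain:
$$\text{each of }H_{q,\mathrm{far}(q)}\text{ and }H_{\mathrm{far}(q),q}\text{ is entrywise within }\epsilon^3/N\text{ of a matrix of rank}\le r_0. \tag{5}$$

We claim that the interactions between neighboring boxes satisfy
$$\sum_{q\sim q'}\tau(H_{qq'})\le C(V+r_0\delta^{-d}), \tag{6}$$
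where the sum is over ordered pairs. Color the boxes by their integer coordinates modulo 3. Neighbors have different colors, and a box has at most one neighbor of each color.

Fix two different colors, and let $Y$ be the submatrix of $H$ with rows of the first color and columns of the second. It is also a submatrix of $H-I$, so $\tau(Y)\le8V$. Write $Y=Y'+Y''$, where $Y'$ consists of the blocks with $q\sim q'$. By (5), $\tau(Y'')\le r_0\delta^{-d}+1$. By (T1), $\tau(Y')\le16V+2r_0\delta^{-d}+2$. No two blocks of $Y'$ share a row or a column, so by (T3) their values of $\tau$ add up to $\tau(Y')$. Summing over pairs of colors proves (6).

**Cells.** Group the boxes into *cells* using a grid of side $J\delta$. Every cell has diameter at most $R$. The grid has $J^d$ possible offsets, and a given neighboring pair is separated by at most a fraction $d/J$ of them. Choose the first offset that minimizes the sum of $\tau(H_{qq'})$ over the separated neighboring pairs.

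For a cell $\Gamma$, let $\Pi_\Gamma$ be the coordinate projection and let
$$Z_\Gamma=\Pi_\Gamma H-H\Pi_\Gamma .$$
Its $(i,j)$ entry is $\pm H_{ij}$ if exactly one of $i,j$ lies in $\Gamma$, and zero otherwise. Let $Z^{\rm near}_\Gamma$ be the part of $Z_\Gamma$ that comes from neighboring boxes. By (T3), (6) and the choice of offset,
$$t:=\sum_\Gamma\tau(Z_\Gamma^{\rm near})\le C\epsilon^{10}(V+r_0\delta^{-d}). \tag{7}$$
Split $Z_\Gamma^{\rm near}=Z_\Gamma^{\rm big}+Z_\Gamma^{\rm small}$ according to whether a singular value exceeds $\epsilon^3$. By (5), the rest of $Z_\Gamma$ equals $Z_\Gamma^{\rm low}+Z_\Gamma^{\rm err}$, where
$$\sum_\Gamma\mathrm{rank}\,Z_\Gamma^{\rm low}\le2r_0\delta^{-d},\qquad\sum_\Gamma\|Z_\Gamma^{\rm err}\|_F^2\le2\epsilon^6 .$$
Here we used that each pair $(i,j)$ contributes to at most two cells.

**A local residual matrix.** Let $U_\Gamma$ be the orthogonal projection onto the span of

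* the range of $\Pi_\Gamma BZ_\Gamma^{\rm low}$,
* the range of $\Pi_\Gamma BZ_\Gamma^{\rm big}$, and
* the left singular vectors of $\Pi_\Gamma A$ with singular value above $\epsilon^{-2}$.

All these vectors are supported on $\Gamma$. Thus $U=\sum_\Gamma U_\Gamma$ is an orthogonal projection, and
$$\mathrm{rank}\,U\le2r_0\delta^{-d}+\epsilon^{-6}t+\epsilon^4V. \tag{8}$$
Put $U_\Gamma^\perp=\Pi_\Gamma-U_\Gamma$. The third item ensures that $\|U_\Gamma^\perp B\|\le1+\epsilon^{-2}\le2\epsilon^{-2}$. Define
$$\widetilde B=\sum_\Gamma U_\Gamma^\perp B\,\Pi_\Gamma,\qquad W=\widetilde BH .$$
The matrix $\widetilde B$ is block diagonal with respect to the cells, and $\widetilde B=WB$. We now show that $W$ is nearly a contraction and is close to the identity.

Since $B\Pi_\Gamma H=\Pi_\Gamma+BZ_\Gamma$, the first two items give
$$W=I-U+G,\qquad G=\sum_\Gamma U_\Gamma^\perp B\,(Z_\Gamma^{\rm small}+Z_\Gamma^{\rm err}).$$
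The terms of $G$ occupy disjoint sets of rows. The columns of $Z_\Gamma^{\rm small}$ vanish outside the union $\Gamma^+$ of $\Gamma$ and its neighboring boxes, and each index lies in at most $3^d$ of the sets $\Gamma^+$. So for every vector $u$,
$$\|Gu\|^2\le8\epsilon^{-4}\sum_\Gamma\Big(\epsilon^6\|\Pi_{\Gamma^+}u\|^2+\|Z_\Gamma^{\rm err}\|_F^2\|u\|^2\Big)\le C\epsilon^2\|u\|^2 .$$
In the same way, $\|G\|_F^2\le8\epsilon^{-4}(t+2\epsilon^6)$. Put
$$\Theta=\epsilon^{-6}r_0\delta^{-d}\le C\epsilon^{-C}(\Lambda/R)^d .$$
Using (7) and (8), we conclude that
$$\|W\|\le1+C\epsilon,\qquad\|W-I\|_F^2\le C(\epsilon^4V+\Theta). \tag{9}$$

**The method and its loss.** Let $h_i=(I-\widetilde B)_{ii}$, and let $g_i$ be the number
$$\big((I-\widetilde B)\mathbf y\big)_i-h_iy_i$$
clipped to $[-1,1]$. It involves only the labels $y_j$ with $j\ne i$ in the cell of $x_i$. Thus $g(S_n,x)=g_N$ defines an $R$-local method. Every step of the construction commutes with permutations of the $N$ points, so
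$$NL_n(g)=E\sum_i(g_i-f^*(x_i))^2 .$$

Write $\xi=\mathbf y-\mathbf f$. Since $B\mathbf y=\xi-(A\mathbf y-\mathbf f)$,
$$e:=(I-\widetilde B)\mathbf y-\mathbf f=W(A\mathbf y-\mathbf f)+(I-W)\xi .$$
Given the positions, the $\xi_i$ are independent and centered, with variance at most 1. The last term therefore has conditional mean square at most $\|W-I\|_F^2$. Because of the clipping,
$$|g_i-f^*(x_i)|\le|e_i|+\min(2,|h_i|).$$

To bound the $h_i$, write $I-\widetilde B=A+(I-W)+(W-I)A$ and recall that $A$ has zero diagonal. By $\min(2,|u|)^2\le2|u|$, the Cauchy–Schwarz inequality and (9),
$$\sum_i\min(2,|h_i|)^2\le2\|W-I\|_F^2+4\|W-I\|_F\sqrt V\le C(\epsilon^2V+\epsilon^{-2}\Theta).$$
Minkowski's inequality, (3) and (9) now yield
$$\sqrt{L_n(g)}\le(1+C\epsilon)\sqrt{L_n(f)}+C\sqrt{\epsilon^2v_n(f)+\epsilon^{-2}\Theta/N}.$$
Squaring with $(u+u')^2\le(1+\epsilon)u^2+(1+1/\epsilon)u'^2$ gives
$$L_n(g)\le(1+C\epsilon)L_n(f)+C\epsilon\,v_n(f)+C\epsilon^{-3}\Theta/N .$$
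Taking $\epsilon=\eta/C$ proves (2). ∎

## B Proof of Theorem 6

Put $a=\lceil\log\log n\rceil$ and $\eta=1/a$. The classes $\mathcal K_n(a)$ increase with $a$, so it is enough to treat this value.

We first replace $\mathcal K_n(a)$ by a finite set. In the variable $s=\log\|x-x'\|^2$, a radial kernel equals $\int\exp(-te^s)d\nu(t)$. This function is holomorphic and bounded by 1 on the strip $|\mathrm{Im}\,s|\le1$. For $s\le-Ca^2\log n$ it is within $n^{-6a}$ of 1, by the definition of the class.

Cover the rest of the range $s\le\log d$ by $Ca^2\log n$ unit intervals. On each interval, the function is determined to within $n^{-6a}$ by $Ca\log n$ Taylor coefficients at the midpoint. These lie in $[-1,1]$ and may be rounded to multiples of $n^{-7a}$. We also round $1/\rho\in(0,n^a]$, and keep one machine for each pattern that occurs. For large $n$ this gives a subset $\mathcal K'\subset\mathcal K_n(a)$ with
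$$\log|\mathcal K'|\le Ca^4\log^3n,$$
such that every $f\in\mathcal K_n(a)$ has an $f'\in\mathcal K'$ with $\|k/\rho-k'/\rho'\|_\infty\le n^{-a-3}$.

The weights are $w=(I+K/\rho)^{-1}(k(x_i,x)/\rho)_i$, with $K$ the Gram matrix of the training points. By the resolvent identity,
$$\|w-w'\|\le n^{-a-3}\big(\sqrt n+n\cdot\sqrt n\,n^a\big)\le2n^{-3/2}.$$
The two predictions thus differ by at most $2/n$, and
$$L_n(f')\le(1+\eta)L_n(f)+\frac{8}{\eta n^2},\qquad v_n(f')\le2v_n(f)+\frac8{n^3}. \tag{10}$$

Apply Theorem 4 with radius $R_n/2$ to each member of $\mathcal K'$, and train the resulting methods on the first $n$ observations. Partition $[0,1]^d$ into at most $CR_n^{-d}$ cubes of diameter at most $R_n/2$. In each cube, use the candidate with the least squared error on those of the remaining $n^+-n\ge\eta n$ observations that fall in the cube, breaking ties in a fixed order. This defines an $R_n$-local method $g$. At other sample sizes we discard observations to reach the nearest smaller value of $n^+$.

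The method $g$ is hold-out selection from the set $\mathcal F$ of all assignments of candidates to cubes, and $\log|\mathcal F|\le CR_n^{-d}\log|\mathcal K'|$. We use [GKKW02, Theorem 7.1]: if the labels and the candidates are bounded by 1, then selection on $m$ independent observations has loss at most
$$(1+\eta)\min_{h\in\mathcal F}L_n(h)+\Big(\frac{16}\eta+35+19\eta\Big)\frac{1+\log|\mathcal F|}{m}.$$
Combining this with (2), (10) and (1), we get for every $f\in\mathcal K_n(a)$
$$L_{n^+}(g)\le\Big(1+\frac{C\eta}{\sigma^2}\Big)L_n(f)+Ca^C\frac{(\log n)^d+(\log n)^3}{nR_n^d}.$$
For large $n$ this implies the theorem. ∎

## C Proofs of Proposition 7 and Theorem 8

We keep the matrices $K,Q,D,B,A,H$ and the number $V$ from Appendix A. Since $Q_{ii}\ge1/(Q^{-1})_{ii}$, we have $D_{ii}\ge\rho/(1+\rho)$.

### Proof of Theorem 8(a)

We will find a sequence $b_n\to\infty$, depending only on $k$, such that for each distribution in the statement and all large $n$,
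$$nL_n(f)\ge c_P\,b_n(\log n)^d\quad\text{with }c_P>0. \tag{11}$$
The result then follows from (1) and (2), on taking $\eta_n,R_n\searrow0$ so slowly that $\eta_n^{-C}R_n^{-d}=o(b_n)$.

Suppose first that $\rho\ge n^{3/4}$. The conditional bias in (3) is $-B\mathbf f$, and $\|B\mathbf f\|\ge\|Q\mathbf f\|\ge\|\mathbf f\|/(1+N/\rho)$. Hence $L_n(f)\ge cn^{-1/2}Ef^*(x)^2$, which gives (11) for any $b_n\le\log n$.

Now suppose that $\rho<n^{3/4}$. Take disjoint index sets $I_1,I_2$ of size $s=\lfloor N/2\rfloor$. The matrix $K_{I_1I_2}/(1+\rho)$ equals $H_{I_1I_2}$ times a diagonal contraction. By (4) and (T2), $8V$ is at least the number of singular values of $K_{I_1I_2}$ that are at least $1+\rho$.

Let $\Sigma=E\,k(x,\cdot)\otimes k(x,\cdot)$, with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$, and let $\Sigma_1,\Sigma_2$ be its empirical versions on $I_1,I_2$. All three have norm at most 1. Each empirical version has mean squared Hilbert–Schmidt error at most $1/s$. So with probability at least $\frac12$, both are within $2/\sqrt s$ of $\Sigma$.

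The nonzero squared singular values of $K_{I_1I_2}/s$ are the nonzero eigenvalues of $\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}$. Also, $\Sigma_1^{1/2}\Sigma\Sigma_1^{1/2}$ and $\Sigma^{1/2}\Sigma_1\Sigma^{1/2}$ have the same nonzero eigenvalues. Two applications of Weyl's inequality show that, on the event above, the $j$-th squared singular value is at least $\kappa_j^2-4/\sqrt s$. For large $n$, each $\kappa_j\ge n^{-1/5}$ therefore gives a singular value of $K_{I_1I_2}$ of size at least $sn^{-1/5}/2\ge1+\rho$. Thus
$$Nv_n(f)\ge\tfrac1{16}\,\#\{j:\kappa_j\ge n^{-1/5}\}. \tag{12}$$

The $\kappa_j$ are also the eigenvalues of the integral operator of $k$ on $L^2[0,1]^d$. Let $\phi$ lie in the span of the $m^d$ functions $\prod_l\sin(\pi j_lx_l)$ with $1\le j_l\le m$, extended by zero outside the cube. Then $\|\nabla\phi\|_2^2\le d\pi^2m^2\|\phi\|_2^2$, so at least three quarters of the Fourier energy of $\phi$ lies in $\|\omega\|\le2\pi\sqrt d\,m$. By Plancherel's theorem and the min–max principle,
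$$\kappa_{m^d}\ge\tfrac34(2\pi)^d\,\hat k(2\pi\sqrt d\,m).$$
Take $m=\lceil M\log n\rceil$ for any fixed $M$. Since $k$ is subexponential, the right side is $n^{-o(1)}$. So the count in (12), divided by $(\log n)^d$, tends to infinity. Together with (1) this gives (11). ∎

### Two lemmas

For an integer $m\ge3$, put
$$\Psi(m)=\max_{1\le r\le m}\hat k(r)(r/m)^m=\sup_{r\ge1}\hat k(r)\min(1,r/m)^m .$$
The second form shows that $\Psi$ is nonincreasing. Splitting the range at $r=m/e$ gives
$$\Psi(m)\le\max\{\hat k(m/e),\ \hat k(1)e^{-m}\}. \tag{13}$$

**Lemma 9** *For every radial kernel, every $m\ge3$ and every $f^*\in\mathcal B$, the machine $f=f_{k,1}$ satisfies*
$$L_n(f)+v_n(f)\le\frac Cn\Big(m^d+n^2\big(\Psi(m)+m^{-m}\big)\Big).$$

*Proof.* Write $\Psi'=\Psi(m)+m^{-m}$, and note that $\Psi'\le C$. Split $k=k_{\rm lo}+k_{\rm hi}$ according to whether $\|\omega\|\le m$. In the integral that defines $k_{\rm lo}$, replace $\cos(\omega\cdot(x-x'))$ by its Taylor polynomial of degree less than $p=\lceil e^2\sqrt d\rceil m$. The remainder is at most
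$$(e\sqrt d\|\omega\|/p)^p\le e^{-p}(\|\omega\|/m)^m .$$
Integrate separately over $\|\omega\|\le1$ and $1<\|\omega\|\le m$. We find that $k_{\rm lo}$ is uniformly within $e^{-p}(m^{-m}+Cm^d\Psi(m))\le C\Psi'$ of a polynomial kernel of rank at most $p^d$.

The kernel $k_{\rm hi}$ takes a constant value $b\ge0$ on the diagonal. For $i\ne j$, Plancherel's theorem gives
$$Ek_{\rm hi}(x_i,x_j)^2\le(2\pi)^d\int_{\|\omega\|>m}\hat k^2\le(2\pi)^d\,\hat k(m)\le C\Psi' .$$
It follows that $E\tau(K-bI)\le C(m^d+n^2\Psi')$.

The matrix $Q-I/(1+b)=-Q(K-bI)/(1+b)$ has norm at most 1. Its squared Frobenius norm therefore equals its value of $\tau$, which is at most $\tau(K-bI)$ by (T2). Since $D_{ii}\ge\frac12$, we get $V\le4\tau(K-bI)$. For the bias,
$$\|B\mathbf f\|^2\le4\|Q\mathbf f\|^2\le4\|QKQ\|\,\|f^*\|_{\mathcal H}^2\le\|f^*\|^2_{\mathcal H}.$$
By (3), $NL_n(f)\le\frac14+EV$ and $Nv_n(f)=EV$. The lemma follows. ∎

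**Lemma 10** *Let $k$ be radial, let $\ell$ be a positive odd integer, and let $R\in(0,1]$ and $r>0$ satisfy $rR\le\ell$. Put*
$$\Delta^2=\frac{(\ell/R)^{3d}}{n\,\hat k(r)}\Big(\frac{4\sqrt d\,\ell}{rR}\Big)^{2d\ell},$$
*and let $f^0\in\mathcal H$ satisfy $\|f^0\|_{\mathcal H}+\Delta\le\frac12$. Suppose that $g$ ignores the labels beyond distance $R$ on a set of positions of probability at least $\frac34$. Then there is $f^*$ with $\|f^*-f^0\|_{\mathcal H}\le\Delta$ for which*
$$L_n(g)\ge c\,\frac{(\ell/R)^d}{n}.$$

*Proof.* Let $\beta=rR/(4\sqrt d\,\ell)\le\frac14$, let $T_\ell$ be the Chebyshev polynomial, and put
$$\psi(t)=\frac{2}{\ell t}\,T_\ell\Big(\frac{\sin\beta t}{2\beta}\Big).$$
As $\ell$ is odd, $\psi$ is a linear combination of the functions $\sin(j\beta t)/t$ with $j\le\ell$. Its spectrum thus lies in $[-\ell\beta,\ell\beta]$.

For $|s|\le1$ we have $|T_\ell(s)|=|\sin(\ell\arcsin s)|\le\min(1,\ell|s|)$. For $|s|\le1/(2\ell)$ we have $|T_\ell(s)|\ge2\ell|s|/\pi$, and for $|s|\le1/(2\beta)$ we have $|T_\ell(s)|\le\beta^{-\ell}$. It follows that
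$$|\psi(t)|\ge\tfrac12\ \text{ for }|t|\le1/\ell,\qquad\int_{-2}^2\psi^2\le\frac8\ell,\qquad\int_{\mathbb R}\psi^2\le5\beta^{-2\ell}.$$
The function $\phi(u)=\prod_{l=1}^d\psi(u_l/R)$ has spectrum in the ball of radius $r$. Hence
$$\|\phi\|_{\mathcal H}^2\le\frac{\|\phi\|_2^2}{(2\pi)^d\,\hat k(r)}\le\frac{\beta^{-2d\ell}}{\hat k(r)}.$$

Partition $[0,1]^d$ into $\lceil\ell/R\rceil^d\le(2\ell/R)^d$ equal cubes, with centers $z_j$. For signs $s=(s_j)$, put
$$f_s=f^0+\alpha\sum_js_j\phi(\cdot-z_j),\qquad\alpha^2=\frac1{50n}\Big(\frac{\ell}{8R}\Big)^d .$$
The triangle inequality gives $\|f_s-f^0\|_{\mathcal H}\le\Delta$, so $f_s\in\mathcal B$.

Fix the positions, and let $j$ index the cube that contains $x$. Flipping $s_j$ changes $f_s(x)$ by at least $2^{1-d}\alpha$. Now consider the laws of the labels within distance $R$ of $x$, before and after the flip. Bounding Kullback–Leibler divergence by $\chi^2$ for each label, and using $|f_s|\le\frac12$, their divergence is at most
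$$\chi=\tfrac{16}3\alpha^2\sum_{i:\|x_i-x\|\le R}\phi(x_i-z_j)^2 .$$
Each term has $\|x_i-z_j\|_\infty\le2R$, so $E\chi\le\frac{16}3\alpha^2n(8R/\ell)^d\le\frac18$.

Thus, with probability at least $\frac12$ over the positions, $\chi\le\frac12$ and $g$ ignores all the other labels. This event does not depend on $s$. On it, Pinsker's inequality bounds the total variation distance between the two laws by $\frac12$. The two conditional losses at $x$ then add up to at least $\frac12\cdot\frac12(2^{1-d}\alpha)^2=4^{-d}\alpha^2$. Averaging over $s$ and over the positions, the mean of $L_n(g)$ over the functions $f_s$ is at least $4^{-d-1}\alpha^2$. ∎

### Proof of Proposition 7

Fix a small $\epsilon>0$ and let $R\le\epsilon$. Put $r=\epsilon\log n/R\ge\log n$, and take $k(x,x')=e^{-\gamma\|x-x'\|^2}$ with $\gamma=r^2/\log n\ge1$. Then
$$\hat k(u)=(4\pi\gamma)^{-d/2}\,n^{-(u/r)^2/4}.$$
For $m=\lceil9r\rceil$, (13) gives $\Psi(m)+m^{-m}\le2n^{-2}$. By Lemma 9, throughout $\mathcal B$,
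$$L_n(f)+v_n(f)\le C\epsilon^d(\log n/R)^d/n .$$

Let $\ell$ be the largest odd integer not exceeding $\log n/(8d\log(1/\epsilon))$. For small $\epsilon$ and large $n$ we have $rR\le\ell$, and
$$\big(4\sqrt d\,\ell/(rR)\big)^{2d\ell}\le\epsilon^{-2d\ell}\le n^{1/4}.$$
So in Lemma 10, $\Delta^2\le C(\log n/R)^{4d}n^{-1/2}$, which tends to zero uniformly for $R\ge n^{-1/(20d)}$. With $f^0=0$, that lemma gives $f^*\in\mathcal B$ with
$$L_n(g)\ge c\,\big(\log(1/\epsilon)\big)^{-d}(\log n/R)^d/n .$$
Since $\epsilon\log(1/\epsilon)\to0$, we can choose $\epsilon$ so that this lower bound is at least $2M$ times the upper bound above. ∎

### Proof of Theorem 8(b)

In this proof the constants may depend on $k$. Put $\Phi=-\log\Psi$. We first find pairs $(m,n)$, with both entries tending to infinity, that satisfy
$$\Phi(m)\le\tfrac12\log n,\qquad\Phi(8m)\ge2\log n,\qquad m\le C_1\log n \tag{14}$$
for some constant $C_1$.

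Since $k$ is not subexponential, (13) shows that $\limsup\Phi(m)/m>0$. As $\Phi$ is nondecreasing, the numbers $a_j=\Phi(8^j)/8^j$ exceed some $c>0$ infinitely often. We claim that infinitely many $j$ have both $a_{j+1}>c$ and $a_j\le\frac85a_{j+1}$. If not, there is $j_0$ such that backward induction gives $a_{j_0}>(8/5)^{j-j_0}c$ for every $j>j_0$ with $a_j>c$, which is impossible.

For such $j$, the integer $m=8^j$ satisfies $\Phi(8m)>8cm$ and $\Phi(m)\le\Phi(8m)/5$. For large $j$, (14) then holds with $n=\lfloor e^{\Phi(8m)/2}\rfloor$.

Along these pairs, apply Lemma 9 with $8m$ in place of $m$, and note that $(8m)^{-8m}\le\Psi(8m)/\hat k(1)$. This gives
$$\bar L_n:=\sup_{\mathcal B}L_n(f)\le Cm^d/n .$$

Fix a small $R>0$ and a function $f^0$ in the interior of $\mathcal B$. Since $g$ is strictly local, it meets the locality condition of Lemma 10 for all large $n$. Let $r\in[1,m]$ attain the maximum in $\Psi(m)$, and let $\ell$ be the largest odd integer not exceeding $m/(8dC_1\log(1/R))$. For small $R$ and large $m$ we have $rR\le\ell$ and $4d\ell\le m$. Hence
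$$\Big(\frac{4\sqrt d\,\ell}{rR}\Big)^{2d\ell}\le(m/r)^mR^{-2d\ell}\le(m/r)^mn^{1/4},$$
and therefore
$$\Delta^2\le\frac{(\ell/R)^{3d}\,n^{1/4}}{n\Psi(m)}\le(\ell/R)^{3d}n^{-1/4}\to0 .$$
Lemma 10 now gives functions $f^*\in\mathcal B$, tending to $f^0$ in $\mathcal H$, for which
$$L_n(g)\ge c\,\big(R\log(1/R)\big)^{-d}\,\bar L_n. \tag{15}$$
Here $c$ does not depend on $R$, so the factor can be made as large as we like.

It follows that for each integer $M$ the set
$$\{f^*\in\mathcal B:\ L_n(g)>M\bar L_n\text{ for some }n\ge M\}$$
is dense in $\mathcal B$. It is also open, because $L_n(g)$ is lower semicontinuous in $f^*$ by Fatou's lemma. By Baire's theorem, the intersection of these sets is a dense $G_\delta$. This proves the first statement.

For the Gaussian kernel, $\Phi(m)\sim\frac12m\log m$. For the rational quadratic kernels, $-\log\hat k(r)/r$ has a finite positive limit, and hence so does $\Phi(m)/m$. In both cases $\Phi(8m)/\Phi(m+1)\to8$ and $m=O(\Phi(m))$. So for *every* large $n$, the largest $m$ with $\Phi(m)\le\frac12\log n$ satisfies (14). Then (15) holds for all large $n$, which proves the second statement. ∎
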